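# Exact Guarantees on the Absence of Spurious Local Minima for Ordered Robust Principal Component Analysis beyond Rank One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fattahi and Sojoudi showed that non-negativity constraints remove the spurious local minima of the factored $\ell_1$ formulation of rank-1 robust principal component analysis (RPCA), and asked what happens in higher rank. We show that the role of signs is then taken over by *order*. Entrywise non-negativity fails for essentially every ground truth of rank at least two: a vanishing fraction of outliers creates a spurious local minimum. In rank two, we require instead that the $2\times2$ minors of one factor be non-negative. The true matrix is then the only stationary point, even with a constant fraction of adversarial outliers, and the required order can be read from the corrupted data. In every fixed rank, with independent latent features, one ranking per feature has the same effect at sampling rate $O(\log n/n)$ and a constant corruption rate. In that setting, the projected sub-gradient method recovers the matrix from every initial point.

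## 1 Introduction

The goal of RPCA is to recover a rank-$r$ matrix $M=U^*V^{*\top}\in\mathbb R^{m\times n}$ from entries of
$$X=M+S,$$
where $S$ is sparse and otherwise arbitrary. Convex relaxations solve this problem with $mn$ variables [2]. A much smaller formulation minimizes $\|\mathcal P_\Omega(X-UV^\top)\|_1$ over the factors, where $\Omega$ is the set of observed entries. This objective is non-convex and non-smooth, and global guarantees for its landscape have been confined to rank one.

Fattahi and Sojoudi [1] obtained such a guarantee for positive rank-1 matrices by constraining the factors to be non-negative. They left two questions open. Is positivity needed? Does the result extend to rank $r\ge2$, as their experiments suggest it might?

### 1.1 The Issue with Entrywise Non-negativity

As noted in [1], non-negativity of a factor is not preserved by the symmetries of the problem when $r\geq2$. But a vector is also non-negative exactly when its *maximal minors* are non-negative, and this condition is invariant under $V\mapsto VG$ with $\det G>0$ in every rank. For $r=2$, it says that the rows of $V$ are sorted by angle.

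A known order arises, for instance, when the columns are mixtures of two profiles whose proportion drifts monotonically in time. We study the effect of such order constraints on the landscape.

## 2 Contributions

Write $[\mathbf v,\mathbf v']$ for the determinant of two planar vectors, and let
$$\mathcal T=\{V\in\mathbb R^{n\times2}:\ \operatorname{rank}V=2,\ \ [\mathbf v_j,\mathbf v_l]\ge0\text{ for all }j<l\}.$$
The totally non-negative rank-2 RPCA is
$$\min_{U\in\mathbb R^{m\times2},\ V\in\mathcal T}\ \|X-UV^\top\|_1.\tag{TN-RPCA}$$
In rank $r$, we consider the ordered RPCA with an intercept,
$$\min_{\mathbf w\in\mathbb R^m,\ U\in\mathbb R^{m\times r},\ Y\in\mathcal Y}\ \|\mathcal P_\Omega(X-\mathbf w\mathbf 1^\top-UY^\top)\|_1.\tag{O-RPCA}$$
Here $\mathcal Y$ is a polytope of normalized matrices whose $l$-th column is ranked like the $l$-th column of $V^*$.

**Theorem 1 (Informal, Deterministic Guarantee).** *Without noise, (TN-RPCA) has no spurious stationary point if the minors of $V^*$ are positive. For a well-conditioned positive $M$ with spread-out columns, this remains true when a constant fraction of each row and column is corrupted adversarially. The order need not be known in advance.*

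**Theorem 2 (Informal, Probabilistic Guarantee).** *Fix $r$, and let $V^*$ have independent entries. At sampling rate of order $\log(m+n)/\min\{m,n\}$ and a constant corruption rate, with high probability every stationary point of (O-RPCA) recovers $M$ exactly.*

**Theorem 3 (Informal, Signs Do Not Suffice).** *For every generic positive $n\times n$ matrix of fixed non-negative rank that is not close to rank one, corruption at rate of order $\sqrt{\log n/n}$ can create a strictly positive spurious local minimum of the non-negative formulation. Spurious local minima also appear in rank one if the sign constraints are dropped.*

Theorem 3 answers both questions of [1] for the asymmetric, unregularized objective, in the noise model of that paper: random locations and arbitrary values. Theorems 1 and 2 give constraints that do work.

These guarantees have limits. Theorem 1 assumes full observation. Theorem 2 uses $r$ rankings, which is substantial side information. Section 9 shows that total non-negativity with respect to a single order fails for large even $r$, and the intermediate ranks remain open. We have not optimized any constants.

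## 3 Related Work

**Rank one.** Apart from [1], the global results on the $\ell_1$ objective concern noiseless, fully observed rank-1 matrices. They cover local minima [3, 4], second-order stationary points [5], and the sub-gradient method [6]. Guan and So [5] also show that small linear perturbations can create spurious local minima. A related fragility is studied in [7].

**Higher rank.** The existing guarantees for this objective are local [8, 9]. In particular, Gong, Lai and Ma [9] show that the true factors are sharp local minima under random corruption. Ge, Jin and Zheng [10] prove a benign landscape for a different objective, least squares with an explicit sparsity constraint. Zhang [11] constructs particular instances where non-negativity creates spurious minima for smooth losses. To our knowledge, Theorems 1 and 2 are the first benign-landscape theorems for factored $\ell_1$ RPCA beyond rank one.

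**Order constraints.** Up to a change of basis, $\mathcal T$ is the totally non-negative Grassmannian of planes [12]. Counting sign changes is the classical tool of total positivity [13], and Micchelli and Pinkus [14] used it to describe best $L_1$ approximations of totally positive kernels. Fitting unknown monotone transformations goes back to nonmetric factor analysis [15]. The descent direction in Section 7, which rescales by the ratio of the current and true factors, is modeled on [1].

## 4 Preliminaries

A feasible point is **D-min-stationary** if the directional derivative of the objective is non-negative along the initial velocity of every feasible curve. Every local minimum is D-min-stationary.

We write $W$ for the fitted matrix. Rows of factors are bold, and $A_j$ is the $j$-th column of $A$. Let $\operatorname{Sgn}(R)$ be the set of matrices $A$ with entries in $[-1,1]$ and $\langle A,R\rangle=\|R\|_1$. If $W$ moves with velocity $E$, the derivative of $\|X-W\|_1$ is
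$$\max_{A\in\operatorname{Sgn}(X-W)}-\langle A,E\rangle .$$
We use two standard consequences.

- If this derivative is non-negative on a convex cone of velocities, then by the minimax theorem a *single* $A$ satisfies $\langle A,E\rangle\le0$ on the whole cone.
- If $U$ and $V$ have full column rank and the derivative is positive for every nonzero $E=HV^\top+UF^\top$, then $(U,V)$ is a local minimum.

**Lemma 1.** *Let $P$ and $Q$ have $O(1)$ columns and bounded entries, with $P^\top P\succeq cmI$ and $Q^\top Q\succeq cnI$. Let $\mathcal E$ be the space of matrices $HQ^\top+PF^\top$, and let $N=m+n$.*

1. *Every $E\in\mathcal E$ has a representation with $Q^\top F=0$, and it satisfies $n\sum_i|\mathbf h_i|+m\sum_j|\mathbf f_j|=O(\|E\|_1)$.*
2. *Let $\psi_{ij}$ be independent random 1-Lipschitz functions with $\psi_{ij}(0)=0$, each identically zero with probability at least $1-p$. If $p\min\{m,n\}\ge\log N$, then with probability at least $1-N^{-10}$, every $E\in\mathcal E$ satisfies*
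$$\Big|\sum_{i,j}\big(\psi_{ij}(E_{ij})-\mathbb E\psi_{ij}(E_{ij})\big)\Big|=O\Big(\sqrt{\tfrac{p\log N}{\min\{m,n\}}}\Big)\|E\|_1 .$$

*Proof.* See Appendix A. ∎

## 5 Base Case: Noiseless Rank-2 RPCA

**Theorem 4.** *Suppose that $X=M=U^*V^{*\top}$, that $\operatorname{rank}U^*=2$, and that $[\mathbf v_j^*,\mathbf v_l^*]>0$ for all $j<l$. Then every D-min-stationary point of (TN-RPCA) satisfies $UV^\top=M$.*

No incoherence or conditioning is assumed. The proof shows that stationarity produces monotone sequences orthogonal to the columns of $V$, and that such sequences must vanish.

We state the lemmas with an error term, so that they also cover outliers. Suppose that $|\mathbf u_i^*|\le1$ and
$$\|X_j/t_j-U^*\mathbf x_j\|_1\le\epsilon m\qquad\text{for all }j.\tag{1}$$
Here $t_j>0$, $0<\epsilon\le0.01$, and the $\mathbf x_j$ are unit vectors with angles $0\le\theta_1\le\dots\le\theta_n\le\pi/2$. For a D-min-stationary point, put
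$$J=\{j:\mathbf v_j\ne0\},\qquad\rho_j=\frac{\|X_j-W_j\|_1}{mt_j},\qquad\delta=5\sqrt\epsilon .$$

**Lemma 2.** *Let the unit vectors $\mathbf x,\mathbf x',\mathbf x''$ have angles $\theta\le\theta'\le\theta''\le\theta+\pi$, where $\theta'-\theta\ge\eta$ and $0<\eta\le\pi/2$. If $\langle\mathbf g,\mathbf x\rangle\ge-e$ and $\langle\mathbf g,\mathbf x'\rangle\le e$ with $e\geq 0$, then $\langle\mathbf g,\mathbf x''\rangle\le2e/\sin\eta$.*

**Lemma 3.** *There is $A\in\operatorname{Sgn}(X-W)$ with $AV=0$ and $\langle A_j,W_j\rangle=0$ for all $j$, such that the following hold with $\mathbf a_j=U^{*\top}A_j/m$.*

1. *$|\langle\mathbf a_l,\mathbf x_l\rangle-\rho_l|\le\epsilon$ for every $l$.*
2. *If $l\notin J$, then $\langle\mathbf a_l,\mathbf x_k\rangle\le\rho_k+\epsilon$ when $k$ is the last index of $J$ before $l$, and also when $k=l+1\in J$. Indices are read cyclically, with $\mathbf x_{k+n}=-\mathbf x_k$.*
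3. *There are vectors $\hat{\mathbf a}_j$, $j\in J$, of norm at most one, with $\sum_{j\in J}\hat{\mathbf a}_j\mathbf v_j^\top=0$ and*
$$\langle\hat{\mathbf a}_j,\mathbf x_j\rangle\ge\rho_j-\delta,\qquad|\langle\hat{\mathbf a}_k,\mathbf x_j\rangle|\le\rho_j+\delta\qquad(j,k\in J).\tag{2}$$

*Proof.* See Appendix B for both lemmas. ∎

Let $q_j=\langle\hat{\mathbf a}_j,\mathbf c\rangle$, where $\mathbf c=(0,1)$ or $\mathbf c=(-1,0)$. Applying Lemma 2 to $\mathbf g=\hat{\mathbf a}_j-\hat{\mathbf a}_k$ and $\mathbf x''=\mathbf c$ gives
$$q_j\le q_k+4\delta/\sin\eta\qquad\text{for }j,k\in J\text{ with }\theta_k-\theta_j\ge\eta.\tag{3}$$

**Proof of Theorem 4.** Change the basis of $V^*$ so that its first and last rows lie on the positive axes, and rescale $U^*$. Then (1) holds for every $\epsilon>0$, with strictly increasing angles. By compactness, Lemma 3 holds with $\epsilon=\delta=0$. By (3), each of the two sequences $q$ is non-decreasing on $J$. It also satisfies $\sum_jq_j\mathbf v_j=0$.

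Choose $k\in J$ such that $q\le0$ before $k$ and $q\ge0$ after $k$. All terms of $\sum_jq_j[\mathbf v_k,\mathbf v_j]=0$ are non-negative. Hence $q_j=0$ whenever $\mathbf v_j$ is not parallel to $\mathbf v_k$. Since $V$ has rank two, there is such an index $k'$. Because $q_{k'}=0$, the argument can be repeated with $k'$ in place of $k$. This gives $q\equiv0$.

Therefore $\hat{\mathbf a}_j=0$, and (2) gives $\rho_j=0$ for all $j\in J$.

Suppose that $J\neq\{1,\dots,n\}$. Take $l\notin J$ with $l+1\in J$, and let $k$ be the last index of $J$ before $l$, cyclically. Since $|J|\ge2$, the vector $\mathbf x_l$ is a positive combination of $\mathbf x_k$ and $\mathbf x_{l+1}$. Lemma 3 gives $\rho_l=\langle\mathbf a_l,\mathbf x_l\rangle\le0$. Thus $M_l=W_l=0$, contradicting $\operatorname{rank}U^*=2$. ∎

## 6 Extension to Noisy Rank-2 RPCA

### 6.1 Deterministic Guarantees

Fix $\kappa\ge1$ and let $d=(2\kappa)^{-C}$, where $C$ is a sufficiently large absolute constant. In this section, $\lesssim$ and $O(\cdot)$ hide factors $(2\kappa)^{C'}$, where $C'$ is absolute and does not depend on $C$.

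**Assumption 1.**

1. $|\mathbf u_i^*|,|\mathbf v_j^*|\le1$, $V^*\ge0$, $M_{ij}\ge1/\kappa$, and $\sigma_2(U^*)\ge\sqrt m/\kappa$.
2. The angles $\theta_j^*$ of the vectors $\mathbf v_j^*$ span an interval of length at least $1/\kappa$. Every sub-interval of length $t\ge d$ contains between $t^2n/\kappa$ and $\kappa tn$ of them.
3. At most a fraction $d$ of each row and each column of $S$ is nonzero, and $|X_{ij}|\le\kappa$.

The bound on $X$ is no restriction, since the data can be clipped first. After scaling, Conditions 1 and 2 hold with high probability, with an absolute $\kappa$, for large factors with independent entries uniform on $[0.5,2.5]$. This is the distribution used in the higher-rank experiments of [1].

The order is needed only approximately. Call a strict partial order $\prec$ on the columns a **coarse order** if
$$\theta_l^*>\theta_j^*+d\ \Longrightarrow\ j\prec l\ \Longrightarrow\ \theta_j^*\le\theta_l^* .$$
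Let $\mathcal T_\prec$ consist of the matrices that belong to $\mathcal T$ once their rows are listed in some linear extension of $\prec$.

**Theorem 5.** *Under Assumption 1, consider (TN-RPCA) with $\mathcal T$ replaced by $\mathcal T_\prec$, for any coarse order $\prec$. Every D-min-stationary point satisfies $UV^\top=M$ and is a global minimum.*

We need a robust form of the sign-change argument. It must hold however close $V$ is to having rank one.

**Lemma 4.** *Let $\mathbf v_j=s_j(\cos\psi_j,\sin\psi_j)$ span the plane, where $s_j>0$, $\sum_js_j=1$, and $\psi_j\in[0,\pi]$ is non-decreasing. Let $|q_j|\le1$ and $\sum_jq_j\mathbf v_j=0$. Suppose that every $k$ lies in an interval of indices $I_k$ such that*
$$\sum_{j\in I_k}s_j\le\alpha,\qquad q_j\le q_k+\alpha\ \text{ before }I_k,\qquad q_j\ge q_k-\alpha\ \text{ after }I_k .$$
*Then $\sum_js_j|q_j|\le80\alpha$.*

*Proof.* See Appendix C. ∎

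**Proof of Theorem 5.** List the columns in a linear extension for which $V\in\mathcal T$. Let $\theta_j$ be the sorted true angles, so that $|\theta_j-\theta_j^*|\le d$. Then (1) holds with $t_j=|\mathbf v_j^*|\ge1/\kappa$ and $\epsilon=3\kappa^2d$. Consecutive angles differ by at most $d$.

Apply John's theorem to the norm $\|U\mathbf v\|_1/m+\tau|\mathbf v|$ with $\tau$ small. After a change of basis of positive determinant, the lengths $s_j=|\mathbf v_j|$ satisfy
$$\|W_j\|_1/m\le s_j\le2\|W_j\|_1/m+1 .$$
Since $\|X_j-W_j\|_1=\langle A_j,X_j\rangle\le\kappa m$, we have $s_j\lesssim1$.

*Step 1: many columns of $W$ are large.* Let $g_j=\|U^*\mathbf x_j\|_1/m-\rho_j$. The triangle inequality gives $g_j\le\epsilon+\kappa s_j$.

If $k$ is the first index of $J$, the numbers $[\mathbf v_k,\mathbf v_j]$ are non-negative and not all zero, and $\sum_j[\mathbf v_k,\mathbf v_j]A_j=0$. Hence some $j_0\in J$ has $\mathbf 1^\top A_{j_0}\le0$. The entries of $U^*\mathbf x_{j_0}$ are at least $1/\kappa-d$, so
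$$g_{j_0}\ge\langle\mathbf 1-A_{j_0},U^*\mathbf x_{j_0}\rangle/m-\epsilon\ge0.9/\kappa .$$
Lemma 3 also gives
$$\rho_l\le\rho_j+|\theta_l-\theta_j|+2\delta\qquad\text{for }j\in J\text{ and }l\in J\cup\{j\pm1\},\ 1\le l\le n.\tag{4}$$
Let $I=\{j:|\theta_j-\theta_{j_0}|\le1/(8\kappa)\}$. By (4), $g_j\ge0.6/\kappa$ on $I\cap J$. The neighbors of these indices have $g_l>\epsilon$, and so they lie in $J$. By induction, $I\subseteq J$ and $s_j\gtrsim1$ on $I$. In particular, $\sum_js_j\gtrsim n$.

*Step 2: every column is nearly correct.* The windows $I_k=\{j\in J:|\theta_j-\theta_k|\le\sqrt\delta\}$ carry a fraction $O(\sqrt\delta)$ of the weight $s$. By (3), Lemma 4 applies to both sequences $q$ with $\alpha\lesssim\sqrt\delta$. Therefore
$$\sum_js_j|\hat{\mathbf a}_j|\lesssim\sqrt\delta\,n,\qquad\text{and hence}\qquad\sum_{j\in I}\rho_j\lesssim\sqrt\delta\,n .$$
By Condition 2, there are $j,k\in I$ with $\rho_j,\rho_k\lesssim\sqrt\delta$ and $\theta_k-\theta_j\gtrsim1$. The second inequality in (2) then forces $|\hat{\mathbf a}_l|\lesssim\sqrt\delta$ for every $l\in J$. The first gives $\rho_l\lesssim\sqrt\delta$ on $J$.

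An index outside $J$ has $\rho_l\ge1/\kappa-d-\epsilon$. By (4), no such index is adjacent to $J$, so there is none. Consequently,
$$\|M_j-W_j\|_1\lesssim d^{1/4}m\qquad\text{for all }j.$$

*Step 3: the recovery is exact.* Put
$$\mathbf v_j'=(U^{*\top}U^*)^{-1}U^{*\top}W_j .$$
This is a linear image of $\mathbf v_j$, and $|\mathbf v_j'-\mathbf v_j^*|\lesssim\|M_j-W_j\|_1/m$. In particular $[\mathbf v_1',\mathbf v_n']>0$, so the linear map has positive determinant. We may therefore assume that $V=V'$.

Let $H=U^*-U$, $F=V^*-V$ and $\Delta=\|M-W\|_1$, so that $M-W=HV^\top+U^*F^\top$. Condition 2 and the closeness of $V$ to $V^*$ give $\|V\mathbf h\|_1\gtrsim n|\mathbf h|$. Thus
$$\max_j|\mathbf f_j|\lesssim d^{1/4},\qquad m\sum_j|\mathbf f_j|\lesssim\Delta,\qquad n\sum_i|\mathbf h_i|\lesssim\Delta .\tag{5}$$

Write $\mathbf v_j=\sigma_j\mathbf z_j$, where the coordinates of $\mathbf z_j$ sum to one. Move $U$, $\sigma_j$ and $\mathbf z_j$ linearly toward their true values. This curve is feasible, because both $\mathbf z$ and $\mathbf z^*$ respect $\prec$. The initial velocity of $\mathbf v_j$ is $\mathbf f_j+O(|\mathbf f_j|^2)$. Since $HV^\top+UF^\top=M-W-HF^\top$, (5) shows that the velocity $E$ of $W$ satisfies
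$$\|E-(M-W)\|_1\lesssim d^{1/4}\Delta .$$
By (5) and Condition 3, the corrupted entries carry $O(d)\Delta$ of the $\ell_1$ norm of $M-W$. The directional derivative is therefore at most $-(1-O(d^{1/4}))\Delta$. Stationarity gives $\Delta=0$.

Finally, a global minimum exists. Indeed, the normalization $V^\top V=I$ confines $V$ to a compact set, on which the objective is coercive in $U$. That minimum is stationary, so its fitted matrix is $M$. ∎

### 6.2 Learning the Order

**Corollary 1.** *Suppose that Assumption 1 holds, and that the corrupted fraction in each column is at most $d^3$. Let $\mathbf c_j=X_j/\|X_j\|_1$, let $k$ maximize $\|\mathbf c_k-\mathbf c_1\|_1$, and declare*
$$j\prec l\iff\|\mathbf c_l-\mathbf c_k\|_1>\|\mathbf c_j-\mathbf c_k\|_1+d^2 .$$
*Then the conclusion of Theorem 5 holds for this order.*

*Proof.* By Condition 1, the points $M_j/\|M_j\|_1$ lie on a segment in the order of $\theta_j^*$. Their $\ell_1$ distances are comparable to the differences of their angles. Each $\mathbf c_j$ is within $O(d^3)$ of its point, so the point of $k$ is within $O(d^3)$ of an endpoint.

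Hence $\|\mathbf c_j-\mathbf c_k\|_1$ is the distance from that endpoint, up to $O(d^3)$. It follows that $\prec$ is a coarse order, after exchanging the two columns of $U^*$ and $V^*$ if necessary. ∎

## 7 Extension to Rank-$r$: Probabilistic Guarantees

From now on, constants depend only on the rank and on $\kappa$.

**Assumption 2.**

1. The entries of $U^*$ lie in $[1/\kappa,1]$, and $\sigma_r(U^*)\ge\sqrt m/\kappa$.
2. $V^*_{jl}=Q_l(\xi_{jl})$, where the $\xi_{jl}$ are independent and uniform on $[0,1]$. The unknown functions $Q_l:[0,1]\to[0,\kappa]$ satisfy $1/\kappa\le Q_l'\le\kappa$.
3. Independently, each entry is observed with probability $p$ and corrupted with probability $d$. The corrupted values are arbitrary.

Let $\sigma_{jl}=1$ for the $\lfloor n/2\rfloor$ largest entries in column $l$ of $V^*$, and $\sigma_{jl}=-1$ for the others. The polytope $\mathcal Y$ is defined by
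$$Y_{jl}\le Y_{kl}\ \text{ if }V^*_{jl}<V^*_{kl},\qquad\sum_jY_{jl}=0,\qquad\sum_j\sigma_{jl}Y_{jl}=n,\qquad|Y_{jl}|\le5\kappa^2 .$$
It depends on $V^*$ only through the rankings.

**Theorem 6.** *There are $C,c>0$ such that the following holds under Assumption 2. If $d\le c$ and $p\ge C\log N/\min\{m,n\}$, then with probability at least $1-1/N$, every D-min-stationary point of (O-RPCA) satisfies $\mathbf w\mathbf 1^\top+UY^\top=M$ and is a global minimum.*

Below, $\mathbb E$ is the integral over a uniform $\xi\in[0,1]^r$, and $y_l,y_l^*$ are functions of $\xi_l$ alone.

**Lemma 5.** *Let $y_l,y_l^*$ be bounded, non-decreasing and absolutely continuous. Suppose that $\mathbb E[\operatorname{sign}(\xi_l-\frac12)y_l]\ge\frac12$, and that the numbers $u_l^*$ and the slopes of $y_l^*$ lie between positive constants. Let*
$$Z=\beta+\sum_lu_l^*(y_l^*-\gamma_ly_l)$$
*have bounded coefficients. If $\mathbb E|Z|\le\mathbb E|Z-h|+O(\epsilon)$ for every $h\in\operatorname{span}(1,y_1,\dots,y_r)$, then*
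$$(\mathbb E|Z|)^2\lesssim\big(\min_l\gamma_l\big)_++\epsilon .$$

*Proof.* See Appendix D. ∎

**Proof of Theorem 6.** Put $\epsilon=d+\sqrt{\log N/(p\min\{m,n\})}$, which is as small as we wish. Each estimate below fails with probability $O(N^{-9})$.

*Step 1: uniform estimates.* By the Dvoretzky–Kiefer–Wolfowitz inequality, sample averages and integrals differ by $O(\epsilon)$, uniformly over functions of one coordinate with total variation $O(1)$.

Center and rescale the columns of $V^*$ to meet the equality constraints of $\mathcal Y$. The scale factors lie in $[1/(5\kappa),\kappa]$. After renaming $U^*$, we have $M=\mathbf w^*\mathbf 1^\top+U^*Y^{*\top}$ with $Y^*\in\mathcal Y$. Interpolate the columns of any $Y\in\mathcal Y$ to monotone functions $y_l$. These satisfy the conditions on $y_l$ in Lemma 5.

For $g=\beta+\sum_lg_l(\xi_l)$ with $g_l(0)=0$, let $\|g\|=|\beta|+\sum_l\operatorname{TV}(g_l)$ and
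$$\phi_i(g)=\frac1{np}\sum_{j:(i,j)\in\Omega}\big(|S_{ij}+g(\xi_j)|-|S_{ij}|\big).$$
Then, uniformly in $i$ and $g$,
$$\big|\phi_i(g)-\mathbb E|g|\big|\lesssim\epsilon\|g\|.\tag{6}$$
Indeed, a row has $O(npd+\log N)$ observed outliers, and each changes the sum by at most $2\|g\|$. Without outliers, symmetrization and contraction, as in Appendix A, reduce (6) to a Rademacher sum. The unit ball of $\|\cdot\|$ lies in the closed symmetric convex hull of the constant $1$ and the indicators $\mathbb I_{\xi_l>t}$. Lévy's and Bernstein's inequalities bound the sum over these functions by $O(\sqrt{np\log N})$.

*Step 2: approximate recovery.* The feasible set is convex. Hence, at a stationary point, there is $A\in\operatorname{Sgn}(\mathcal P_\Omega(X-W))$, supported on $\Omega$, with
$$A\mathbf 1=0,\qquad AY=0,\qquad\langle A,UY^{*\top}\rangle\le0 .\tag{7}$$
Each pair $(w_i,\mathbf u_i)$ minimizes the loss of its row. Independence gives $\mathbb E|w+\sum_lu_ly_l|\gtrsim|w|+|\mathbf u|$. By (6), these minimizers are bounded, and so are their population counterparts.

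Write row $i$ of $M-W$ as the function
$$R_i=\beta_i+\sum_lR_{il},\qquad R_{il}=u_{il}^*(y_l^*-\gamma_{il}y_l),\qquad\gamma_{il}=u_{il}/u_{il}^* .$$
Let $\rho_i=\mathbb E|R_i|$ and $L_i(h)=(np)^{-1}\sum_jA_{ij}h(\xi_j)$. The functional $L_i$ is a sub-gradient of $\phi_i$ at $R_i$. Thus, for $\|h\|=O(1)$,
$$L_i(h)\ge\rho_i-\mathbb E|R_i-h|-O(\epsilon).\tag{8}$$
By (7) and (8), Lemma 5 applies to every $R_i$.

Let $C_{il}=L_i(R_{il})$. For $h=R_{il}-\mathbb ER_{il}$, independence and Jensen's inequality give $\mathbb E|R_i-h|\le\rho_i$. Using this $h$ and $h=\pm R_i$ in (8), and then using (7), we obtain
$$C_{il}\ge-O(\epsilon),\qquad\sum_lC_{il}=\rho_i+O(\epsilon),\qquad\sum_{i,l}\gamma_{il}C_{il}\le0 .$$

If some $\gamma_{il}<0$, Lemma 5 gives $\rho_i\lesssim\sqrt\epsilon$, and row $i$ contributes at least $-O(\sqrt\epsilon)$ to the last sum. Otherwise, it contributes at least
$$\rho_i\min_l\gamma_{il}-O(\epsilon)\ge c\rho_i^3-O(\epsilon).$$
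Hence some row has $\rho_i\lesssim\zeta$, where $\zeta=\epsilon^{1/6}$.

Conditional Jensen gives $\mathbb E|R_{il}-\mathbb ER_{il}|\le2\rho_i$. Pairing with $\operatorname{sign}(\xi_l-\frac12)$ and using the normalization shows that this row has $\gamma_{il}=1+O(\zeta)$. It follows that $\mathbb E|y_l-y_l^*|\lesssim\zeta$ for all $l$.

By row optimality, *every* row now has $\rho_i\lesssim\zeta$. The same pairing gives $\max_i|\mathbf u_i-\mathbf u_i^*|\lesssim\zeta$.

*Step 3: exact recovery.* Let $Q=[\mathbf 1,Y^*]$. Hoeffding's inequality gives $Q^\top Q\succeq cnI$. By least squares, write
$$[\mathbf 1,Y]=QG+[0,F],\qquad Q^\top F=0,\qquad G=I+O(\zeta).$$
For a suitable $H$,
$$M-W=T+(U^*-U)F^\top,\qquad T=HQ^\top-U^*F^\top .$$

Modulo the column space of $[\mathbf 1,Y]$, we have $Y^*\equiv-F'$, where $F'=F(I+O(\zeta))$. Move $Y$ with the feasible velocity $Y^*-Y$. Since $\mathbf w$ and $U$ are free, their velocities can be chosen so that $W$ moves with velocity
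$$E=M-W+(U^*-U)F'^\top .$$
In particular, $|E_{ij}-T_{ij}|\lesssim\zeta|\mathbf f_j|$.

Each column has $O(pm)$ observed entries. By both parts of Lemma 1, the directional derivative is at most
$$-\sum_{\text{observed, correct}}|T_{ij}|+\sum_{\text{observed, corrupted}}|T_{ij}|+O(\zeta)\,pm\sum_j|\mathbf f_j|\ \le\ -p\,(1-O(\zeta))\|T\|_1 .$$
Thus $T=0$. Lemma 1 then gives $F=0$, and so $W=M$. A global minimum exists, because $\mathcal Y$ is compact and the row losses are uniformly coercive. ∎

## 8 Global Convergence of Local Search Algorithms

**Corollary 2.** *On the event of Theorem 6, apply the projected sub-gradient method to (O-RPCA), with step sizes satisfying $\sum_k\mu_k=\infty$ and $\sum_k\mu_k^2<\infty$. From every feasible initial point, the fitted matrices converge to $M$.*

*Proof.* The sub-gradient with respect to $(w_i,\mathbf u_i)$ is bounded. By convexity and uniform coercivity, it has positive inner product with $(w_i,\mathbf u_i)$ outside a fixed ball. There, a step increases the squared norm by at most $O(\mu_k^2)$. Hence the iterates are bounded.

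For a locally Lipschitz semialgebraic objective on a closed convex semialgebraic set, every limit point of such a bounded sequence is Clarke-stationary [16, Section 6]. Our objective is a convex function of a smooth map, so Clarke stationarity coincides with D-min-stationarity. Theorem 6 applies to every limit point. ∎

## 9 The Emergence of Spurious Local Minima

We now show that signs cannot replace order.

**Theorem 7.** *Fix $\kappa$ and a search rank $k\ge2$, and let $n$ be large. Let $M\in[1/\kappa,1]^{n\times n}$ have non-negative rank at most $k$, no vanishing $2\times2$ minor, and $\sigma_2(M)\ge n/\kappa$. There is a matrix $W^\circ$ with entries in $(0,2\kappa]$ with the following property.*

*Replace each entry of $M$ by that of $W^\circ$, independently with probability $d$, where $C\sqrt{\log n/n}\le d\le1/3$. With probability at least $1-1/n$, the function $\|X-UV^\top\|_1$ has a local minimum with strictly positive $U,V\in\mathbb R^{n\times k}$, whose value exceeds $\|X-M\|_1$.*

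*For $k=1$ and any rank-1 matrix $M\in[1/\kappa,1]^{n\times n}$, the same conclusion holds with $W^\circ$, $U$ and $V$ of arbitrary signs.*

*Proof.* See Appendix E. ∎

Nor does Theorem 4 extend to all ranks using a single order.

**Proposition 1.** *For every sufficiently large even $r$, there is a noiseless rank-$r$ instance with a spurious local minimum $(U,V)$ such that all maximal minors of both $V^*$ and $V$ are positive.*

*Proof.* See Appendix F. ∎

## 10 Conclusion

Entrywise non-negativity makes $\ell_1$ RPCA robustly benign only in rank one. Order constraints restore this property. In rank two, a single order suffices and can be computed from the data. In any fixed rank, one ranking per independent feature suffices. It remains open which is the smallest rank where total non-negativity fails, and whether the rankings in Theorem 6 can be learned as in Corollary 1.

## Appendix A: Proof of Lemma 1

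Absorb into $H$ the projection of $F$ onto the columns of $Q$. Then
$$H=EQ(Q^\top Q)^{-1},\qquad F^\top=(P^\top P)^{-1}P^\top(E-HQ^\top),$$
which proves Statement 1.

Let $\chi_{ij}$ indicate that $\psi_{ij}\not\equiv0$, and let $\varsigma_{ij}$ be independent random signs. We use symmetrization and contraction [17, Lemma 6.3 and Theorem 4.12]. They bound the $L^q$ norm of the largest deviation over $\|E\|_1\le1$ by four times that of $\sup_E|\sum\varsigma_{ij}\chi_{ij}E_{ij}|$. By Statement 1, this supremum is at most a constant times
$$\frac1n\max_i\Big|\sum_j\varsigma_{ij}\chi_{ij}\mathbf q_j\Big|+\frac1m\max_j\Big|\sum_i\varsigma_{ij}\chi_{ij}\mathbf p_i\Big| .$$
Apply Bernstein's inequality with $q=\lceil10\log N\rceil$, followed by Markov's inequality. ∎

## Appendix B: Proofs of Lemmas 2 and 3

**Lemma 2.** If $\theta'-\theta=\pi$, then $\mathbf x''=\mathbf x'$. Otherwise,
$$\mathbf x''=\frac{\sin(\theta''-\theta)}{\sin(\theta'-\theta)}\,\mathbf x'-\frac{\sin(\theta''-\theta')}{\sin(\theta'-\theta)}\,\mathbf x .$$
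Both fractions are non-negative. They are at most $1/\sin\eta$ if $\theta'-\theta\le\pi/2$, and at most $1$ otherwise. ∎

**Lemma 3.** A rank-2 matrix belongs to $\mathcal T$ exactly when its nonzero rows have non-decreasing angles $\psi_j$ in an interval of length $\pi$. Extend all columns and planar vectors to $j\in\mathbb Z$ by changing sign under $j\mapsto j+n$. Angles then increase by $\pi$ per period.

A *block* is a maximal set of indices of $J$ with the same $\psi_j$. There are at least two blocks per period. Let $s_j=|\mathbf v_j|$.

*Feasible velocities.* Consider the convex cone generated by the following moves, all taken periodically:

- any change of $U$, and any rescaling of a row of $V$;
- rotation of the nonzero rows, with speeds that are non-decreasing within each block;
- growth of a zero row along the preceding nonzero row;
- growth of the last zero row in a run along the following nonzero row.

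Each element of this cone is the velocity of a feasible curve. To see this, rotate and rescale the nonzero rows, and let the zero rows grow along their moving neighbors. Hence a single $A\in\operatorname{Sgn}(X-W)$ satisfies $\langle A,E\rangle\le0$ for all these moves.

The first type of move gives $AV=0$ and $\langle A_j,W_j\rangle=0$. With (1), this proves Statement 1. For $\mathbf y\in[-1,1]^m$, (1) also gives
$$\langle\mathbf y,W_l\rangle\le0\quad\Longrightarrow\quad\langle U^{*\top}\mathbf y/m,\mathbf x_l\rangle\le\rho_l+\epsilon .\tag{9}$$
The last two types of move therefore prove Statement 2.

*Averaging within blocks.* Let $\eta=\sqrt\epsilon$. Consider a block $K$ with first index $j_-$ and last index $j_+$. If $\theta_{j_+}-\theta_{j_-}\le2\eta$, regard $K$ as one piece. Otherwise, split it into the prefix $\{\theta_j<\theta_{j_-}+\eta\}$, the suffix $\{\theta_j>\theta_{j_+}-\eta\}$, and singletons.

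For a piece $P$, let $A_P$ and $\mathbf a_P$ be the $s$-weighted averages of $A_j$ and $\mathbf a_j$ over $P$. Set $\hat{\mathbf a}_j=\mathbf a_P$ for $j\in P$. The rows $\mathbf v_j$ in a piece have the same direction, so
$$\sum_j\hat{\mathbf a}_j\mathbf v_j^\top=\sum_j\mathbf a_j\mathbf v_j^\top=0 .$$

For $j,k\in K$, we have $\langle A_j,W_k\rangle=0$. By (9),
$$|\langle\mathbf a_j,\mathbf x_k\rangle|\le\rho_k+\epsilon .\tag{10}$$
If $j$ and $k$ lie in the same piece, it follows that
$$\langle\mathbf a_k,\mathbf x_j\rangle\ge\rho_k-\epsilon-2\eta\ge\langle\mathbf a_j,\mathbf x_k\rangle-2\epsilon-2\eta\ge\rho_j-3\epsilon-4\eta .$$
Averaging over $k$ proves the first inequality in (2).

For the second, it suffices to show that $\langle\mathbf a_P,\mathbf x_l\rangle\le\rho_l+\delta$ for all $l\in J$ in two consecutive periods. For $l\in K\cup(K+n)$, this follows from (10). Suppose that $j_+<l<j_-+n$.

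Rotating a suffix $P$ of $K$ forward shows that $U^\top A_P$ is a non-positive multiple of the forward normal to the block. Hence $\langle A_P,W_l\rangle\le0$, and (9) gives the claim for every suffix. In particular, $\langle\mathbf a_{j_+},\mathbf x_l\rangle\le\rho_l+\epsilon$.

If the piece $P$ is not a suffix, each $j\in P$ has $\theta_{j_+}-\theta_j\ge\eta$. By (10) and Statement 1, Lemma 2 applies to $\mathbf g=\mathbf a_j-\mathbf a_{j_+}$ with $e=2\epsilon$. Therefore
$$\langle\mathbf a_j,\mathbf x_l\rangle\le\rho_l+\epsilon+4\epsilon/\sin\eta\le\rho_l+\delta .$$
The remaining range $j_+-n<l<j_-$ is the mirror image, with prefixes rotated backward. ∎

## Appendix C: Proof of Lemma 4

Let $I$ be the interval of the first index with $q_k>0$, or of the last index if there is none. Then $q\le0$ before $I$ and $q\ge-\alpha$ after $I$. Let $\bar\psi$ be the midpoint of the range of $\psi$ on $I$, and put
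$$\varphi_j=s_j\sin(\psi_j-\bar\psi),\qquad\gamma=\sum_j|\varphi_j|>0 .$$

Every value of $|\sin(\psi_j-\bar\psi)|$ on $I$ is at most every value off $I$. Hence $\sum_{j\in I}|\varphi_j|\le\alpha\gamma$. Off $I$, we have $\varphi_jq_j\ge-\alpha|\varphi_j|$. Since $\sum_j\varphi_jq_j=0$,
$$\sum_j|\varphi_jq_j|\le4\alpha\gamma .$$

The indices with $|\sin(\psi_j-\bar\psi)|\ge\gamma/2$ carry at least half of $\sum_j|\varphi_j|$. One of them, say $k$, therefore has $|q_k|\le8\alpha$. Put
$$\gamma'=|\sin(\psi_k-\bar\psi)|\ge\gamma/2,\qquad\varphi_j'=s_j\sin(\psi_j-\psi_k).$$
The triangle inequality for $|\sin|$ gives
$$|\varphi_j'|\le|\varphi_j|+\gamma's_j,\qquad\gamma's_j\le|\varphi_j|+|\varphi_j'| .$$

Off $I_k$, we have $\varphi_j'q_j\ge-9\alpha|\varphi_j'|$, and $\sum_j|\varphi_j'|\le3\gamma'$. On $I_k$, the sum of $|\varphi_j'q_j|$ is at most $4\alpha\gamma+\alpha\gamma'\le9\alpha\gamma'$. Since $\sum_j\varphi_j'q_j=0$, we get $\sum_j|\varphi_j'q_j|\le72\alpha\gamma'$. Consequently,
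$$\gamma'\sum_js_j|q_j|\le8\alpha\gamma'+72\alpha\gamma'.\qquad∎$$

## Appendix D: Proof of Lemma 5

By $L_1$ duality, there is a function $a$ with $|a|\le1$, orthogonal to $1,y_1,\dots,y_r$, such that
$$\mathbb E|Z|-O(\epsilon)\le\mathbb E[aZ]=\sum_lu_l^*\,\mathbb E[ay_l^*].$$
Let $e=(\min_l\gamma_l)_++\epsilon$, and call $l$ *low* if $\gamma_l\le e$. There is at least one low index. It suffices to show that $\mathbb E[ay_l^*]\lesssim\sqrt e$ for every $l$.

*Low indices.* Fix a low $l$. Obtain $Z_0$ from $Z$ by replacing $\gamma_l$ with $\min\{\gamma_l,0\}$. Then $\mathbb E[|Z_0|-aZ_0]\lesssim e$, and $Z_0$ increases in $\xi_l$ with slope $\gtrsim1$. Thus $\mathbb P(|Z_0|\le\sqrt e)\lesssim\sqrt e$, and
$$\mathbb E|a-\operatorname{sign}Z_0|\lesssim\sqrt e .$$

For fixed values of the other coordinates, let $T\in[0,1]$ be the point where $Z_0$ changes sign in $\xi_l$, taking an endpoint if it does not. The function $\Gamma(t)=\int_t^1(y_l-\mathbb Ey_l)$ is concave, vanishes at $0$ and $1$, and satisfies $\Gamma(1/2)\ge1/4$. Hence
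$$\mathbb E\min\{T,1-T\}\le2\,\mathbb E\Gamma(T)=\mathbb E\big[\operatorname{sign}(Z_0)(y_l-\mathbb Ey_l)\big]\lesssim\sqrt e .$$

Let $Z_1$ be $Z_0$ evaluated at $\xi_l=1/2$. There is a constant $c>0$ such that $|Z_1|\ge c$ whenever $\min\{T,1-T\}\le1/4$. Let $\hat a$ be $Z_1/c$ clipped to $[-1,1]$. Then
$$\mathbb P(|Z_1|<c)\lesssim\sqrt e,\qquad\mathbb E|a-\hat a|\lesssim\sqrt e .$$
Since $\hat a$ does not depend on $\xi_l$ and $\mathbb Ea=0$, we obtain $\mathbb E[ay_l^*]\lesssim\sqrt e$.

*Other indices.* Keep this $\hat a$, and let $k$ be an index that is not low. Then $\gamma_k>0$, so $\partial_kZ_1\le O(1)$ and $\partial_k\hat a\le O(1)\,\mathbb I_{|Z_1|<c}$ almost everywhere. Let $\Gamma^*(t)=\int_t^1(y_k^*-\mathbb Ey_k^*)\ge0$. Integration by parts gives
$$\mathbb E[\hat a(y_k^*-\mathbb Ey_k^*)]=\mathbb E[\Gamma^*(\xi_k)\,\partial_k\hat a]\lesssim\sqrt e .$$
Replacing $\hat a$ by $a$ costs $O(\sqrt e)$. ∎

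## Appendix E: Proof of Theorem 7

*A rank-1 stationary point.* Let $\mathbf p\mathbf q^\top$ minimize $\|M-\mathbf p\mathbf q^\top\|_1$ over $\mathbf p,\mathbf q\ge0$. It is nonzero. Replace each $p_i$ by the smallest optimal value for its row, which is a weighted median, and then do the same for each $q_j$.

Weighted medians are monotone and homogeneous. Hence $\mathbf p$ and $\mathbf q$ are positive, with ratios of entries at most $\kappa$, and each column has an exactly fitted entry. The entries of $\mathbf p\mathbf q^\top$ thus lie in $[\kappa^{-2},\kappa]$. Scale both vectors to have entries of order one. Optimality gives $A^\circ\in\operatorname{Sgn}(M-\mathbf p\mathbf q^\top)$ with $A^\circ\mathbf q=0$ and $A^{\circ\top}\mathbf p=0$.

*An almost stationary point of rank $k$.* Call a row or column *heavy* if it has more than $2\sqrt n$ exactly fitted entries. Two rows share at most one such position, because no $2\times2$ minor vanishes. By inclusion–exclusion, there are at most $\sqrt n$ heavy rows. The same holds for columns.

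Let $Z,Z'\in\mathbb R^{n\times(k-1)}$ have independent random signs as entries, set to zero at the heavy rows and heavy columns, respectively. Put $P=[\mathbf p,Z]$ and $Q=[\mathbf q,Z']$. By Hoeffding's inequality, we can fix a realization in which $P^\top P,Q^\top Q\succeq cnI$ and all entries of $A^\circ Q$ and $A^{\circ\top}P$ are $O(\sqrt{n\log n})$.

Let $W^\circ=\mathbf p\mathbf q^\top+\tau ZZ'^\top$, with $\tau>0$ so small that no nonzero residual changes sign. Some $A\in\operatorname{Sgn}(M-W^\circ)$ differs from $A^\circ$ in at most $2\sqrt n$ entries per row and column. By Lemma 1, every $E=HQ^\top+PF^\top$ satisfies
$$|\langle A,E\rangle|\lesssim\sqrt{\log n/n}\,\|E\|_1 .$$

*The effect of the outliers.* Let $B$ be the set of replaced entries. The derivative at $W^\circ$ along $E$ is at least
$$\sum_{(i,j)\in B}|E_{ij}|-\sum_{(i,j)\notin B}A_{ij}E_{ij}.$$
Its mean is $d\|E\|_1-(1-d)\langle A,E\rangle$. By Lemma 1, it is at least $d\|E\|_1/2$ for all such $E$ simultaneously. Hence every factorization of $W^\circ$ with $k$ columns is a local minimum.

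Take an orthogonal matrix $O$ whose first row is $\mathbf 1^\top/\sqrt k$. For small $\tau$, the factors $[\mathbf p,\sqrt\tau Z]O$ and $[\mathbf q,\sqrt\tau Z']O$ are strictly positive.

The bound on $\sigma_2(M)$ and the boundedness of the entries give $\|M-W^\circ\|_1\gtrsim n^2$. Since $d\le1/3$, Hoeffding's inequality gives $\|X-W^\circ\|_1>\|X-M\|_1$ with the required probability.

For $k=1$, use the same argument with $W^\circ=\tau\mathbf z\mathbf z'^\top$ for random sign vectors, $P=\mathbf z$, $Q=\mathbf z'$ and $A=\mathbf 1\mathbf 1^\top$. ∎

## Appendix F: Proof of Proposition 1

*The true factor.* Let $m=n=2r$ and $t_a=2\pi s_a/r$ for $1\le a\le r$. Here $s_1=0.45r$, and $s_a-s_{a+1}$ is $0.7$ for odd $a$ and $0.1$ for even $a$. Pair each odd $a$ with $a+1$, and write $a'$ for the partner of $a$. Index the rows and columns by
$$-t_1<\dots<-t_r<t_r<\dots<t_1 .$$
Let the columns of $V^*$ sample $\cos\omega t$ and $\sin\omega t$ for $\omega=\frac12,\frac32,\dots,\frac{r-1}2$. A nonzero combination of these functions has at most $r-1$ zeros in $(-\pi,\pi)$. Hence all maximal minors of $V^*$ are positive, after changing the sign of one column if necessary.

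*Peaked functions.* Let $K(t)$ be the average of $\cos\omega t$ over the frequencies $\omega\ge0.45r$. Then $|K(t)|=O(1/(r|\sin(t/2)|))$, and locally uniformly
$$K(2\pi s/r)\to10\int_{0.9}^1\cos(\pi ws)\,dw .$$
The limit has modulus less than one for $s\neq0$, and it is negative at $s=0.7$.

Put $\varepsilon_a=(-1)^a$ and $p_a(t)=K(t+t_a)-\varepsilon_aK(t-t_a)$. For large $r$, the modulus of $p_a$ on the sample points is largest exactly at $\pm t_a$. Moreover, $p_a(-t_a)>0$ and $p_{a'}(-t_a)<0$.

*The spurious factor.* Let $V_\tau$ have row $\mathbf e_a+\tau\mathbf e_{a'}$ at $-t_a$ and row $\varepsilon_a\mathbf e_a$ at $t_a$. The maximal minors of $V_0$ are $0$ or $1$. Those of $V_\tau$ are non-negative for $0<\tau<1$, by the Cauchy–Binet formula. Define the columns of $A$ by
$$A_{-t_a}=p_a-\tfrac\tau2p_{a'},\qquad A_{t_a}=-\varepsilon_a\big((1-\tfrac{\tau^2}2)p_a+\tfrac\tau2p_{a'}\big).$$
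Then $AV_\tau=0$. Since $p_a$ and $p_{a'}$ have opposite parity and $p_{a'}(-t_a)<0$, the perturbation breaks the tie between $\pm t_a$ in favor of the diagonal entry.

Fix a small $\tau$, and rescale the columns of $A$ and the rows of $V_\tau$ by positive numbers. We obtain $AV=0$, where $A$ has unit diagonal, off-diagonal entries of modulus less than one, and columns in the range of $V^*$.

No nonzero matrix $G$ has $G\mathbf v_j\in\mathbb R\mathbf v_j^*$ for all $j$. This holds at $V_0$ because the rows of $V^*$ at $\pm t_a$ are independent, and it is an open condition. By duality, the map $A'\mapsto A'V$ on zero-diagonal matrices with columns in the range of $V^*$ is onto the $n\times r$ matrices with columns in that range. The stated properties of $A$ therefore survive small perturbations of $V$.

Matrices with positive maximal minors are dense among full-rank matrices with non-negative ones [12]. So we may assume that $V$ has positive maximal minors and that $[V^*,V]$ is invertible.

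*Local optimality.* Define $[U^*,-U]=[V^*,V]^{-\top}$ and $X=U^*V^{*\top}$. Then $X-UV^\top=I$ and $U^\top V^*=0$, so $U^\top A=0$. For $E=HV^\top+UF^\top$, we have $\langle A,E\rangle=0$. The directional derivative therefore equals
$$\sum_{i\ne j}\big(|E_{ij}|+A_{ij}E_{ij}\big).$$
This is positive unless $E$ is diagonal. In that case, $V^{*\top}E=GV^\top$ with $G=V^{*\top}H$, so $G\mathbf v_j=E_{jj}\mathbf v_j^*$ for all $j$. Hence $G=0$ and $E=0$. Thus $(U,V)$ is a local minimum with value $2r$, while the global minimum is zero. ∎
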